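\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bi}{\mathbf{i}}

\title[Infinitesimal freeness and entry permutations]
{A short proof of infinitesimal freeness for GUE matrices with uniformly
permuted entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Popa, Szpojankowski and Tseng proved that independent, uniformly random
permutations of the entries of a GUE matrix almost surely give asymptotically
circular matrices with zero infinitesimal distribution, infinitesimally free
from one another and from the original matrix. We give a short elementary
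proof. For any fixed number of such permutations, it shows that each mixed
moment, averaged over the Gaussian entries, is almost surely within
$O(N^{-2}\log N)$ of its limit. We also give a short derivation of their
formula for the joint infinitesimal cumulants of a GUE matrix and its
transpose.
\end{abstract}

\maketitle

\section{Introduction}

Voiculescu \cite{Voi} discovered that large independent Gaussian matrices
behave like free random variables. Infinitesimal freeness \cite{BGN,BS,FN}
refines this description by one order (see \cite{Shl}). For a polynomial $P$
in $N\times N$ random matrices one looks for an expansion
\begin{equation}\label{eq:expansion}
 \frac1N E\,\Tr(P)=\varphi(P)+\frac1N\varphi'(P)+o\Big(\frac1N\Big),
\end{equation}
and asks whether the pair $(\varphi,\varphi')$ obeys a differentiated form of
the freeness relation.

Freeness can also be produced from a single matrix by moving its entries. For
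a permutation $\sigma$ of $[N]^2=\{1,\dots,N\}^2$ and a matrix $G=(g_{i,j})$,
put $G^\sigma=(g_{\sigma(i,j)})$. Mingo and Popa \cite{MP} treated the
transpose of a unitarily invariant matrix. Conditions on $\sigma$ that ensure
asymptotic freeness were found by Popa \cite{Popa} for GUE matrices, by Mingo,
Popa and Szpojankowski \cite{MPS} for Haar unitaries, and by Au \cite{Au} for
symmetric permutations of Wigner matrices. These results describe $\varphi$.
Popa, Szpojankowski and Tseng \cite[Theorem 4.1]{PST} determined $\varphi'$ for
a GUE matrix $G_N$ and independent uniformly random permutations
$\sigma_N,\tau_N$. Almost surely, $G_N^{\sigma_N}$ and $G_N^{\tau_N}$ are
asymptotically circular with zero infinitesimal distribution, and
$G_N,G_N^{\sigma_N},G_N^{\tau_N}$ are asymptotically infinitesimally free.

Their proof, the only one we know of, looks inside each Wick pairing for a
small configuration that makes its contribution negligible. It uses the
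calculus of partial index sequences from \cite{Popa} and six lemmas on
statistics of random permutations. It then distinguishes cases according to
the positions of crossings and to the permutations attached to their four
ends.

Here we average the whole contribution of a pairing over the permutations.
The contribution counts closed walks, and the probability that a walk is
counted can be bounded from its numbers of vertices and edges, whatever the
shape of the pairing. Since few counted walks pass through any one edge, the
bound on the mean turns into an almost sure bound. We obtain the following
for a GUE matrix.
\begin{itemize}
\item The theorem above holds for any fixed number of independent uniform
permutations. Almost surely, \eqref{eq:expansion} holds with $\varphi'=0$ and
with error $O(N^{-2}\log N)$, where $E$ averages over the Gaussian entries.
\item The joint infinitesimal cumulants of the matrix and its transpose,
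found in \cite[Theorem 5.1]{PST}, can be read off from a single recursion.
\end{itemize}

The tools are familiar. The reduction to counting by Wick's formula, and the
count of indices one step at a time, are as in \cite{Popa}. Sorting walks by
their graphs is Wigner's method (see \cite[Section 2.1]{AGZ}), and graphs are
applied to permuted entries in \cite{Au}. The estimate of higher moments
adapts to permutations an argument of Janson, Oleszkiewicz and Ruci\'nski
\cite{JOR} for subgraph counts; see also \cite{JR}. No result from \cite{Popa}
or \cite{PST} is assumed.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:pairings}
estimates the contribution of a pairing, and Section \ref{sec:free} deduces
the main theorem. Section \ref{sec:transpose}, which is not needed for the
main theorem, deals with the transpose.

\section{Preliminaries}\label{sec:prelim}

\subsection{Infinitesimal Distributions and Freeness}

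Write $\tr=\frac1N\Tr$. A sequence of tuples of $N\times N$ random matrices
defines functionals $\varphi_N(P)=E\tr(P)$ on non-commutative polynomials in
the matrices and their adjoints. The limits $\varphi=\lim\varphi_N$ and
$\varphi'=\lim N(\varphi_N-\varphi)$, when they exist, are its asymptotic
distribution and its asymptotic infinitesimal distribution.

\begin{defn}
Unital subalgebras $\mathcal A_0,\dots,\mathcal A_r$ are \emph{infinitesimally
free} for $(\varphi,\varphi')$ if
\[
 \varphi(y_1\cdots y_m)=0,\qquad
 \varphi'(y_1\cdots y_m)=\sum_{k=1}^m\varphi'(y_k)\,
 \varphi(y_1\cdots y_{k-1}y_{k+1}\cdots y_m)
\]
whenever $y_k\in\mathcal A_{j_k}$, $\varphi(y_k)=0$ and consecutive indices
$j_k$ differ. The first condition alone defines \emph{freeness}.
\end{defn}

In particular, free subalgebras are infinitesimally free when $\varphi'$
vanishes identically.

We shall use variables $x_a$, $-r\le a\le r$, with $x_a^*=x_{-a}$. Let $P_2(m)$
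be the set of pairings of $[m]$. Given a word $x_{a_1}\cdots x_{a_m}$, call a
block $\{k,l\}$ \emph{balanced} if $a_l=-a_k$, and call a pairing balanced if
all its blocks are. By the moment-cumulant formula \cite[Lecture 11]{NS}, the
joint distribution of a $*$-free family consisting of a standard semicircular
$x_0$ and standard circular $x_1,\dots,x_r$ is
\begin{equation}\label{eq:free}
 \varphi(x_{a_1}\cdots x_{a_m})=
 \big|\{\pi\in P_2(m):\ \pi\text{ is non-crossing and balanced}\}\big|.
\end{equation}

\subsection{Permuted Gaussian Matrices and Closed Walks}

For $e=(i,j)$ write $e^\top=\top(e)=(j,i)$.

\begin{defn}
A \emph{GUE matrix} $G_N=(g_e)_{e\in[N]^2}$ is a Hermitian matrix with centered,
jointly Gaussian entries such that $E(g_eg_f)$ equals $1/N$ if $f=e^\top$ and
$0$ otherwise.
\end{defn}

Fix $r\ge1$. For each $N$, let $\sigma_{1,N},\dots,\sigma_{r,N}$ be independent
uniformly random permutations of $[N]^2$, independent of the Gaussian
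matrices. Nothing is assumed about their joint law for different $N$, and we
usually omit the index $N$. The symbol $E$ integrates over $G$ only, while
$\mathbb P$, $\mathbb E$ and ``almost surely'' refer to the permutations. Put
\[
 \sigma_0=\mathrm{Id},\qquad \sigma_{-a}=\top\circ\sigma_a\circ\top,
\]
so that $(G^{\sigma_a})^*=G^{\sigma_{-a}}$ for $-r\le a\le r$. We define
$\varphi_N$ by substituting $G^{\sigma_a}$ for $x_a$. It vanishes on words of
odd length.

Fix a word $x_{a_1}\cdots x_{a_{2n}}$ with $n\ge1$. A \emph{walk} is a tuple
$\bi\in[N]^{2n}$, closed up by $i_{2n+1}=i_1$. Its $k$-th \emph{step} is
$e_k=(i_k,i_{k+1})$, and the \emph{label} of this step is
$L_k=\sigma_{a_k}(e_k)$. The \emph{graph} of the walk has the $i_k$ as vertices
and the sets $\{i_k,i_{k+1}\}$ as edges. It is connected, it may have loops,
and it has no multiple edges. For $\pi\in P_2(2n)$, call the walk
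\emph{admissible} if
\[
 L_l=L_k^\top\qquad\text{for every block }\{k,l\}\text{ of }\pi,
\]
and let $Z_\pi$ be the number of admissible walks. Expanding the trace and
applying Wick's formula gives
\begin{equation}\label{eq:wick}
 \varphi_N(x_{a_1}\cdots x_{a_{2n}})=\sum_{\pi\in P_2(2n)}\mathcal V(\pi),
 \qquad \mathcal V(\pi)=N^{-n-1}Z_\pi .
\end{equation}

\subsection{Sampling without replacement}

A \emph{cell} is a pair $(a,e)\in[r]\times[N]^2$, and its \emph{value} is
$\sigma_a(e)$. If $a_k>0$, the label $L_k$ is the value of the cell
$(a_k,e_k)$. If $a_k<0$, it is the transposed value of the cell
$(-a_k,e_k^\top)$. In both cases we say that step $k$ \emph{reads} that cell.
If $a_k=0$, the step reads no cell and $L_k=e_k$. Steps along different edges
never read the same cell.

\begin{lemma}\label{lem:sampling}
Let $T,T'$ be disjoint sets of cells with $|T|+|T'|\le N^2/2$, and condition on
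the values of the cells in $T$.
\begin{enumerate}
\item[(i)] A cell in $T'$ takes any given value with conditional probability at
most $2N^{-2}$.
\item[(ii)] An event determined by the values on $T'$ has conditional
probability at most $2^{|T'|}$ times its unconditional probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Once at most $N^2/2$ cells have been revealed, the value of any other cell is
uniform on a set of between $N^2/2$ and $N^2$ elements. This gives (i). It also
shows that each possible assignment of values to $T'$ has conditional
probability at most $(2N^{-2})^{|T'|}$ and unconditional probability at least
$(N^{-2})^{|T'|}$, which gives (ii).
\end{proof}

\section{Only balanced non-crossing pairings contribute up to order
\texorpdfstring{$1/N$}{1/N}}\label{sec:pairings}

In this section the word $x_{a_1}\cdots x_{a_{2n}}$ and the pairing $\pi$ are
fixed, $Z=Z_\pi$, and implicit constants depend only on $n$. The following
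statement contains \cite[Theorem 3.1]{PST}.

\begin{thm}\label{thm:pairing}
Let $\sigma_{1,N},\dots,\sigma_{r,N}$ be independent and uniform for each $N$.
If $\pi$ is non-crossing and balanced, then $\mathcal V(\pi)=1$. Otherwise,
almost surely, $\mathcal V(\pi)=O(N^{-2}\log N)$ as $N\to\infty$.
\end{thm}

We first bound the mean of $Z$, and then its higher moments.

\begin{lemma}\label{lem:mean}
If $\pi$ is not balanced, then $\mathbb EZ=O(N^{n-1})$.
\end{lemma}

\begin{proof}
We may assume $N^2\ge4n$. Fix a walk whose graph has $v$ vertices and $s$
edges, and let $q$ be the probability that it is admissible. There are $O(N^v)$
walks with $v$ vertices, so it is enough to prove
\begin{equation}\label{eq:goal}
 q=O(N^{n-1-v}).
\end{equation}
We bound $q$ in two ways.

First, let $\{k,l\}$ be an unbalanced block. At least one of the steps $k,l$
reads a cell. Unless both read the same cell, Lemma \ref{lem:sampling}(i) gives
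$\mathbb P(L_l=L_k^\top)\le2N^{-2}$. If both read the same cell, then
$a_k=a_l$, because $a_k\ne-a_l$, and hence $e_k=e_l$. In this case
$L_l=L_k^\top$ says that the uniform label $L_k$ lies on the diagonal, which
has probability $N^{-1}$. Thus
\begin{equation}\label{eq:block}
 q\le N^{-1}\ \text{ always},\qquad q\le2N^{-2}\ \text{ if }e_k\ne e_l.
\end{equation}

Second, suppose $s>n$. Choose one step along each edge, and reveal the $s$
labels one at a time, starting with the steps that read no cell. Call a label a
\emph{repeat} if it equals an earlier one up to transposition. An admissible
walk has at most $n$ different labels up to transposition, so it gives at least
$s-n$ repeats. The steps that read no cell give no repeats, since they lie on
different edges. Each other chosen step reads a new cell, so by Lemma
\ref{lem:sampling}(i) it gives a repeat with conditional probability at most
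$2s\cdot2N^{-2}$. Therefore
\begin{equation}\label{eq:repeats}
 q\le\binom{s}{s-n}\big(4sN^{-2}\big)^{s-n}=O\big(N^{-2(s-n)}\big).
\end{equation}

If $v\le n$, then \eqref{eq:goal} follows from $q\le N^{-1}$. Let $v>n$. If the
graph is not a tree, then $s\ge v$, so $2(s-n)\ge v-n+1$ and \eqref{eq:goal}
follows from \eqref{eq:repeats}. If the graph is a tree, the closed walk
crosses each of its $v-1\ge n$ edges in both directions. As there are only $2n$
steps, we get $v=n+1$ and $e_1,\dots,e_{2n}$ are all different. Then
\eqref{eq:goal} is the second bound in \eqref{eq:block}.
\end{proof}

\begin{lemma}\label{lem:moments}
For every integer $p$ with $1\le p\le N^2/(4n)$,
\[
 \mathbb EZ^p\le K^p,\qquad\text{where }K=4^n\,\mathbb EZ+8n^2p\,N^{n-1}.
\]
\end{lemma}

\begin{proof}
For all values of the permutations, all $k\in[2n]$ and all $e\in[N]^2$,
\begin{equation}\label{eq:pinned}
 \text{at most $N^{n-1}$ admissible walks have $e_k=e$.}
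\end{equation}
Indeed, build the walk in cyclic order, starting from the given step $k$. A
step whose partner under $\pi$ has already been built is determined, because
its label is determined and each $\sigma_a$ is injective. Each of the other
$n-1$ steps starts at a known vertex, and so has at most $N$ possibilities.

Let $I_\bi$ be the indicator that $\bi$ is admissible. Fix walks
$\bi_1,\dots,\bi_t$ with $0\le t<p$, and condition on the values of the at most
$2nt$ cells that they read. This determines $I_{\bi_1}\cdots I_{\bi_t}$. Let
$S$ be the set of their edges, so that $|S|\le2np$.

By \eqref{eq:pinned}, the number of admissible walks that use an edge of $S$ is
always at most $2n\cdot2|S|\cdot N^{n-1}\le8n^2pN^{n-1}$. A walk $\bi$ that
uses no edge of $S$ reads at most $2n$ cells, none of which has been
conditioned on. By Lemma \ref{lem:sampling}(ii), it is admissible with
conditional probability at most $4^n\,\mathbb EI_\bi$. Hence the conditional
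expectation of $Z$ is at most $K$, and
\[
 \mathbb E(I_{\bi_1}\cdots I_{\bi_t}Z)\le
 K\,\mathbb E(I_{\bi_1}\cdots I_{\bi_t}).
\]
Summing over $\bi_1,\dots,\bi_t$ gives $\mathbb EZ^{t+1}\le K\,\mathbb EZ^t$
for $t=0,\dots,p-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pairing}]
Suppose that $\pi$ is not balanced. For large $N$, apply Lemma
\ref{lem:moments} with $p=\lceil2\log N\rceil$. Markov's inequality gives
\[
 \mathbb P(Z>3K)\le3^{-p}\le N^{-2},
\]
and $K=O(N^{n-1}\log N)$ by Lemma \ref{lem:mean}. By the Borel--Cantelli lemma,
almost surely $Z\le3K$ for all large $N$, as required.

Suppose that $\pi$ is balanced. For a block $\{k,l\}$ we have
$L_l^\top=\sigma_{a_k}(e_l^\top)$, so the condition $L_l=L_k^\top$ means
$e_l=e_k^\top$. The permutations have disappeared, and we are left with the
classical count for one GUE matrix \cite[Lecture 22]{NS}. Namely $Z=N^c$, where
$c$ is the number of cycles of the permutation
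$k\mapsto\pi(k)+1\pmod{2n}$, and $c=n+1$ if $\pi$ is non-crossing, while
$c\le n-1$ otherwise.

For completeness we recall why. When $n\ge2$, deleting a block of two
cyclically adjacent points lowers both $n$ and $c$ by one. A non-crossing
pairing reduces in this way to $n=1$, where $c=2$. A crossing pairing reduces
to one with no such block. Then the permutation has no fixed point, so
$c\le n$. Its sign is $(-1)^c=(-1)^{n+1}$, so $c\ne n$.
\end{proof}

\section{Almost Sure Infinitesimal Freeness}\label{sec:free}

The case $r=2$ of the next theorem gives \cite[Theorem 4.1]{PST}.

\begin{thm}\label{thm:main}
Fix $r\ge1$. For each $N$, let $G_N$ be a GUE matrix, and let
$\sigma_{1,N},\dots,\sigma_{r,N}$ be uniformly random permutations of $[N]^2$,
independent of one another and of the Gaussian matrices. Let $\varphi$ be given
by \eqref{eq:free}. Almost surely, for every polynomial $P$,
\begin{equation}\label{eq:rate}
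 \varphi_N(P)=\varphi(P)+O(N^{-2}\log N)\qquad\text{as }N\to\infty,
\end{equation}
with a constant depending on $P$. In particular, almost surely, each
$G_N^{\sigma_{a,N}}$, $a\in[r]$, is asymptotically circular with zero
infinitesimal distribution, and
$G_N,G_N^{\sigma_{1,N}},\dots,G_N^{\sigma_{r,N}}$ are asymptotically
infinitesimally free.
\end{thm}

\begin{remark}
The exponent $2$ in \eqref{eq:rate} is optimal. We have $\varphi(x_1x_0)=0$,
while $N^2\varphi_N(x_1x_0)$ is the number of fixed points of $\sigma_{1,N}$,
which converges in law to a Poisson variable of mean $1$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
There are countably many words and pairings, so almost surely the conclusion of
Theorem \ref{thm:pairing} holds for all of them at once. Comparing
\eqref{eq:wick} with \eqref{eq:free} gives \eqref{eq:rate} for words of even
length. Both functionals vanish on words of odd length, and \eqref{eq:rate}
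follows by linearity.

Hence $\varphi'=\lim N(\varphi_N-\varphi)$ exists and vanishes identically.
With respect to $\varphi$, the elements $x_1,\dots,x_r$ are circular and the
unital $*$-algebras generated by $x_0,x_1,\dots,x_r$ are free. Since
$\varphi'=0$, these algebras are infinitesimally free.
\end{proof}

\section{Infinitesimal Cumulants of a GUE Matrix and its Transpose}
\label{sec:transpose}

For the transpose the infinitesimal distribution is not zero. It was computed
in \cite[Theorem 5.1]{PST} by classifying pairings. Closely related
computations are those of Mingo \cite{Min} for the GOE, and of
Gurrola-Viramontes and Mingo \cite{GM} for Wigner matrices and their
transposes, in the framework of \cite{CM}. We recover the formula from the
standard Schwinger--Dyson recursion. The last step, which gathers several pairs
into one block, parallels the GOE case in \cite{Min}.

For a word $w$ in two letters $g,g^\top$, let $\psi_N(w)$ be its expected
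normalized trace evaluated at $G_N,G_N^\top$. Write $w^\top$ for the word
obtained by reversing $w$ and exchanging the two letters. The cumulants of a
pair $(\psi,\psi')$ are determined recursively \cite{FN} by
\begin{equation}\label{eq:cumulants}
\begin{aligned}
 \psi(y_1\cdots y_m)&=\sum_{\rho\in NC(m)}\prod_{V\in\rho}\kappa(V),\\
 \psi'(y_1\cdots y_m)&=\sum_{\rho\in NC(m)}\sum_{V\in\rho}\kappa'(V)
 \prod_{W\in\rho\setminus\{V\}}\kappa(W).
\end{aligned}
\end{equation}
Here $NC(m)$ is the set of non-crossing partitions of $[m]$, and $\kappa(V)$
stands for $\kappa_{|V|}((y_k)_{k\in V})$, and likewise for $\kappa'$.

\begin{thm}\label{thm:transpose}
For GUE matrices $G_N$, there are functionals $\psi,\psi'$ such that
$\psi_N(w)=\psi(w)+N^{-1}\psi'(w)+O(N^{-2})$ for every word $w$. For
$y_1,\dots,y_m\in\{g,g^\top\}$,
\[
 \kappa'_m(y_1,\dots,y_m)=
 \begin{cases}
 1&\text{if $m=2h$ and $y_s\ne y_{h+s}$ for all $s\in[h]$},\\
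 0&\text{otherwise.}
 \end{cases}
\]
In particular, $G_N$ and $G_N^\top$ are not asymptotically infinitesimally
free.
\end{thm}

\begin{lemma}\label{lem:cov}
For fixed words $A,B$ in $G_N,G_N^\top$,
\[
 E(\tr A\,\tr B)-E(\tr A)\,E(\tr B)=O(N^{-2}).
\]
\end{lemma}

\begin{proof}
The left side vanishes unless the total length is even, say $2n$. By Wick's
formula it is then $N^{-n-2}$ times a sum, over the pairings with a block
joining $A$ to $B$, of the number of admissible pairs of closed walks. Rotate
the two walks so that such a block joins the last step of the first walk to the
first step of the second. Choose the initial vertex of the first walk, in $N$
ways, and build all the steps in order, as in \eqref{eq:pinned}. The last step
of the first walk is forced, since the walk must close, and it determines the
first step of the second. Each of the other $n-1$ blocks gives at most $N$
choices. So each pairing admits at most $N^n$ pairs of walks.
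\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transpose}]
Let $w=y_1\cdots y_m$ with $m\ge1$, and write $w=y_1A_ky_kB_k$ for
$2\le k\le m$. In Wick's formula for $\psi_N(w)$, the pairings that contain
$\{1,k\}$ contribute
\begin{align*}
 N^{-2}\sum_{i,j}E\big([A_k]_{j,j}[B_k]_{i,i}\big)&=E(\tr A_k\,\tr B_k)
 &&\text{if }y_k=y_1,\\
 N^{-2}\sum_{i,j}E\big([A_k]_{j,i}[B_k]_{j,i}\big)&=N^{-1}\psi_N(A_k^\top B_k)
 &&\text{if }y_k\ne y_1.
\end{align*}
Lemma \ref{lem:cov} and induction on $m$ give the stated expansion, with
$\psi(1)=1$, $\psi'(1)=0$ and
\begin{align}
 \psi(w)&=\sum_{k\ge2:\,y_k=y_1}\psi(A_k)\psi(B_k),\label{eq:rec0}\\
 \psi'(w)&=\sum_{k\ge2:\,y_k=y_1}
 \big(\psi'(A_k)\psi(B_k)+\psi(A_k)\psi'(B_k)\big)
 +\sum_{k:\,y_k\ne y_1}\psi(A_k^\top B_k).\label{eq:rec1}
\end{align}

Call a block \emph{plain} if it consists of two positions carrying the same
letter. Call it \emph{twisted} if it has the form $\{t_1<\dots<t_{2h}\}$ with
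$y_{t_s}\ne y_{t_{h+s}}$ for all $s\in[h]$. By \eqref{eq:rec0}, $\psi(w)$
counts the non-crossing partitions into plain blocks, so $\kappa(V)$ is the
indicator that $V$ is plain. In view of \eqref{eq:cumulants}, it remains to
show that $\psi'(w)$ counts the non-crossing partitions with one twisted block
and all other blocks plain.

We use induction on $m$. The first sum in \eqref{eq:rec1} counts those
partitions in which $1$ lies in a plain block $\{1,k\}$. Now fix $k$ with
$y_k\ne y_1$, and consider those whose twisted block $\{t_1<\dots<t_{2h}\}$ has
$t_1=1$ and $t_{h+1}=k$. Delete the positions $1$ and $k$, replace $A_k$ by
$A_k^\top$, and join $t_s$ to $t_{h+s}$ for $2\le s\le h$. These positions now
appear in the order $t_h,\dots,t_2,t_{h+2},\dots,t_{2h}$, so the new pairs are
nested and plain. We obtain a non-crossing partition of $A_k^\top B_k$ into
plain blocks.

Conversely, in any such partition the pairs joining $A_k^\top$ to $B_k$ are
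nested, and no other pair encloses one of their ends. Undoing the transposition
and merging these ends with $1$ and $k$ therefore inverts the construction. So
there are $\psi(A_k^\top B_k)$ partitions of this kind, which accounts for the
second sum in \eqref{eq:rec1}.

Finally, $\psi(g)=\psi(g^\top)=0$ and $\psi'(gg^\top)=1$, whereas infinitesimal
freeness would give $\psi'(gg^\top)=0$.
\end{proof}

\end{document}
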